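\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\title{A Short Proof of the Quantum Sanov Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\vphi}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the quantum Sanov theorem of
Bjelakovi\'c, Deuschel, Kr\"uger, Seiler, Siegmund-Schultze and Szko\l a. For a
finite-dimensional system, an arbitrary set of i.i.d.\ states can be separated
from a fixed i.i.d.\ reference state, faithful or not, at an exponential rate
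equal to the infimum of the relative entropies, and at no better rate. The
separating subspace is the sum of the ranges of certain permutation-invariant
operators. Choosing a linear basis among these operators shows that polynomially
many of the ranges already span it. Apart from linear algebra, the proof uses
only Chebyshev's inequality. In particular, it assumes neither the quantum Stein
lemma nor the classical Sanov theorem.
\end{abstract}

\section{Introduction}

In this note we reduce the quantum Sanov theorem to the fact that a spanning set
of a vector space contains a basis.

The theorem belongs to hypothesis testing for independent copies of a
finite-dimensional system. By the \emph{quantum Stein lemma} \cite{HP,ON}, a
state $\psi$ has typical subspaces whose weight in a reference state $\vphi$
decays at the rate given by the relative entropy $S(\psi,\vphi)$, and this rate
is optimal. The \emph{quantum Sanov theorem} \cite{BDKSSS} provides a single
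sequence of subspaces that is typical for every member of a set $\Psi$ and has
the rate $\inf_{\psi\in\Psi}S(\psi,\vphi)$. The additional difficulty is that
the subspaces of infinitely many, mutually non-commuting states have to be merged
without loss in the exponent.

Several ways of doing this are known. The proof in \cite{BDKSSS} restricts the
states on long blocks to the abelian subalgebras of Hiai and Petz, applies a
quantitative classical Sanov theorem, and takes a span over a family of
unitaries; optimality is quoted from the quantum Stein lemma. An earlier
measurement of Hayashi \cite{H02} also yields the existence part, as N\"otzel
\cite{N} points out. That construction, N\"otzel's own proof and the recent
extension by Bergh and LaRacuente \cite{BL} rest on the representation theory of
the symmetric or the linear group. A related device is to compare with a
universal permutation-invariant state, as in \cite{HT}. Mosonyi \cite{M} obtains
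a short proof of the existence part from Audenaert's trace inequality, the
Araki--Lieb--Thirring and Rotfel'd inequalities, finite nets, and a limit of
R\'enyi divergences. The theorem can also be derived from the achievability
part of Stein's lemma through a general equivalence theorem (see \cite{ANSV}), or
lifted from classical composite testing by entropy inequalities \cite{BBH}.

The proof below needs none of these tools, and it has no blocking, approximation
or continuity step. For each state $\psi$ and each eigenvalue $s$ of the $n$-fold
reference density, we take the eigenvectors of the $n$-fold density of $\psi$
with eigenvalue above $Ls$ and project them into the eigenspace of $s$. The
resulting subspace has reference weight at most $1/L$, and it is the range of a
permutation-invariant operator. Such operators form a vector space of polynomial
dimension. Hence the sum of \emph{all} these subspaces is already the sum of
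polynomially many of them, and the merging costs only a polynomial factor.

Three ingredients are borrowed. Spanning a test by truncated eigenvectors is the
idea of Li's proof \cite{Li} of Stein's lemma for a single state $\psi$, which is
the closest precursor of our construction. The classical random variable that
controls the errors, and the argument for optimality, are due to Nussbaum and
Szko\l a \cite{NS}; see \cite{LVK} for a weighted form of their inequality. The
polynomial dimension of the span of tensor powers was used for universal
compression by Jozsa and the Horodeckis \cite{JHHH}, and again in the last step
of \cite{BDKSSS}, in both cases to bound the span of a unitary orbit. What is
new, to our knowledge, is to apply this count to the operators defining the test
and to select a basis among them. This treats all states, all spectra and all
eigenvalues of the reference density in one step.

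\section{The quantum Sanov theorem and a finite-block lemma}

Let $\cA$ be a $C^*$-algebra of dimension $d<\infty$. We realize it as a direct
sum of full matrix algebras acting block-diagonally on a Hilbert space $\cH$, so
that $\cA^{(n)}:=\cA^{\otimes n}$ acts on $\cH^{\otimes n}$. Every $\psi$ in the
set $\cS(\cA)$ of states has a density $D_\psi\in\cA$ with respect to the matrix
trace. The relative entropy is
\[
S(\psi,\vphi):=
\begin{cases}
\tr D_\psi(\log D_\psi-\log D_\vphi), & \text{if }\supp\psi\le\supp\vphi,\\
\infty, & \text{otherwise,}
\end{cases}
\]
and $S(\Psi,\vphi):=\inf_{\psi\in\Psi}S(\psi,\vphi)$ for $\Psi\subseteq\cS(\cA)$.
Logarithms are to base $2$, with $\log0=-\infty$, and $\inf\emptyset=\infty$.
The following is the main theorem of \cite{BDKSSS}.

\begin{theorem}[Quantum Sanov Theorem]\label{main}
For every $\vphi\in\cS(\cA)$ and every $\Psi\subseteq\cS(\cA)$ there are
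orthogonal projections $p_n\in\cA^{(n)}$ with
\begin{equation}\label{typical}
\lim_{n\to\infty}\psi^{\otimes n}(p_n)=1\qquad\text{for all }\psi\in\Psi
\end{equation}
and
\begin{equation}\label{rate}
\lim_{n\to\infty}\frac1n\log\vphi^{\otimes n}(p_n)=-S(\Psi,\vphi).
\end{equation}
If $q_n\in\cA^{(n)}$ are any projections satisfying \eqref{typical} in place of
$p_n$, then
\begin{equation}\label{optimal}
\liminf_{n\to\infty}\frac1n\log\vphi^{\otimes n}(q_n)\ge-S(\Psi,\vphi).
\end{equation}
\end{theorem}

Both halves will follow from a lemma about a fixed block length $n$. Fix $\vphi$
and write the spectral decompositions, over distinct eigenvalues, as
\[
D_\vphi^{\otimes n}=\sum_s s\,e_s,\qquad D_\psi^{\otimes n}=\sum_r r\,f_r^\psi .
\]
The eigenvalue $0$ is included if it occurs, so that
$\sum_se_s=\sum_rf_r^\psi=\idn$. For $L>0$ we set
\begin{equation}\label{defF}
F_{n,\psi}(L):=\sum_{r,s:\ r\le Ls}r\,\tr(e_sf_r^\psi).
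\end{equation}
All terms are non-negative, so $F_{n,\psi}$ is non-decreasing. For commuting
densities it is the probability under $\psi^{\otimes n}$ that the likelihood
ratio is at most $L$.

\begin{lemma}\label{key}
Let $\vphi\in\cS(\cA)$, $n\ge1$ and $L>0$.
\begin{enumerate}
\item There is a projection $p\in\cA^{(n)}$ such that
\begin{equation}\label{direct}
\vphi^{\otimes n}(p)\le\frac{(n+1)^d}{L}
\qquad\text{and}\qquad
\psi^{\otimes n}(\idn-p)\le F_{n,\psi}(L)\quad\text{for all }\psi\in\cS(\cA).
\end{equation}
\item Every projection $q\in\cA^{(n)}$ and every $\psi\in\cS(\cA)$ satisfy
\begin{equation}\label{converse}
\sqrt{F_{n,\psi}(L)}\le\sqrt{\psi^{\otimes n}(\idn-q)}
+\sqrt{L\,\vphi^{\otimes n}(q)} .
\end{equation}
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} 1. Let $p$ be the projection onto the sum of the ranges
of all the operators
\[
x_{\psi,s}:=e_s\sum_{r>Ls}f_r^\psi ,
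\]
where $\psi$ runs through $\cS(\cA)$ and $s$ through the eigenvalues of
$D_\vphi^{\otimes n}$. Since $\ran x_{\psi,s}\subseteq\ran e_s$, the projection
$p$ commutes with every $e_s$. Also
\begin{equation}\label{rank}
s\cdot\rank x_{\psi,s}\le\sum_{r>Ls}s\,\tr f_r^\psi
\le\frac1L\sum_r r\,\tr f_r^\psi=\frac1L .
\end{equation}

The spectral projections of a tensor power are polynomials in it, so each
$x_{\psi,s}$ is invariant under permutations of the $n$ tensor factors. The
invariant elements of $\cA^{(n)}$ form a vector space of dimension at most
$(n+1)^d$: if $b_1,\dots,b_d$ is a basis of $\cA$, the coefficient of
$b_{i_1}\otimes\dots\otimes b_{i_n}$ in such an element depends only on how often
each index occurs. We can therefore select $m\le(n+1)^d$ operators
$x_k=x_{\psi_k,s_k}$ of which every $x_{\psi,s}$ is a linear combination. Then
\[
\ran p=\ran x_1+\dots+\ran x_m .
\]
Thus $p$ is the support projection of $\sum_kx_kx_k^*$ and lies in $\cA^{(n)}$.
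The range of $pe_s$ is the sum of the $\ran x_k$ with $s_k=s$, so \eqref{rank}
gives
\[
\vphi^{\otimes n}(p)=\sum_s s\,\tr(pe_s)\le\sum_{k=1}^m s_k\cdot\rank x_k
\le\frac{(n+1)^d}{L}.
\]

By definition $(\idn-p)x_{\psi,s}=0$. Multiplying on the right by $f_r^\psi$ shows
that $(\idn-p)e_sf_r^\psi=0$ whenever $r>Ls$. As $(\idn-p)e_s$ is a projection
below $e_s$, we obtain
\[
\psi^{\otimes n}(\idn-p)=\sum_{r,s:\ r\le Ls}r\,\tr\big((\idn-p)e_sf_r^\psi\big)
\le F_{n,\psi}(L).
\]

2. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, the formula
\[
N(x):=\Big(\sum_{r,s:\ r\le Ls}r\,\|e_sxf_r^\psi\|_2^2\Big)^{1/2}
\]
defines a seminorm on $\cA^{(n)}$, and $N(\idn)^2=F_{n,\psi}(L)$. Extending the
sum to all pairs $(r,s)$ gives $N(\idn-q)^2\le\psi^{\otimes n}(\idn-q)$. First
replacing the factor $r$ by $Ls$ and then extending the sum gives
$N(q)^2\le L\,\vphi^{\otimes n}(q)$. Now \eqref{converse} is the triangle
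inequality $N(\idn)\le N(\idn-q)+N(q)$.\hfill$\Box$

\section{Proof of the quantum Sanov theorem}

It remains to locate the value of $L$ at which $F_{n,\psi}$ passes from $0$ to
$1$. This is the weak law of large numbers for the distribution introduced in
\cite{NS}; we include the computation.

\begin{proposition}\label{lln}
Let $\psi,\vphi\in\cS(\cA)$ and $S:=S(\psi,\vphi)$. If $S=\infty$, then
$\sup_{L>0}F_{n,\psi}(L)\to0$ as $n\to\infty$. If $S<\infty$, then
\[
F_{n,\psi}\big(2^{nS-n^{2/3}}\big)\to0
\qquad\text{and}\qquad
F_{n,\psi}\big(2^{nS+n^{2/3}}\big)\to1 .
\]
\end{proposition}

\noindent\textbf{Proof:} Take orthonormal bases of $\cH$ with
$D_\psi u_i=\alpha_iu_i$ and $D_\vphi v_j=\beta_jv_j$. Draw a pair $(i,j)$ with
probability $\alpha_i|\langle u_i,v_j\rangle|^2$ and put
$Z:=\log\alpha_i-\log\beta_j\in(-\infty,\infty]$. For $n$ independent draws,
$r\tr(e_sf_r^\psi)$ is the probability that the product of the $\alpha$'s is $r$
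and that of the $\beta$'s is $s$, as one sees in the product bases. Hence
\[
F_{n,\psi}(L)=\Prob(Z_1+\dots+Z_n\le\log L)
\]
with independent copies $Z_k$ of $Z$.

If $S=\infty$, then $\Prob(Z<\infty)=\psi(\supp\vphi)<1$, and
$F_{n,\psi}(L)\le\psi(\supp\vphi)^n$ for all $L$. If $S<\infty$, then $Z$ takes
finitely many real values, and its mean is
\[
\sum_i\alpha_i\log\alpha_i-\sum_j\langle v_j,D_\psi v_j\rangle\log\beta_j=S .
\]
By Chebyshev's inequality, $|Z_1+\dots+Z_n-nS|\ge n^{2/3}$ has probability at
most $\operatorname{Var}(Z)\,n^{-1/3}$.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}:}

\noindent\textsl{1. The lower bound.} Let the $q_n$ satisfy \eqref{typical}, and
let $\psi\in\Psi$ have finite relative entropy; if there is no such $\psi$, then
\eqref{optimal} is trivial. Put $L_n:=2^{nS(\psi,\vphi)+n^{2/3}}$. By
\eqref{converse} and Proposition \ref{lln},
\[
\sqrt{L_n\,\vphi^{\otimes n}(q_n)}\ \ge\
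\sqrt{F_{n,\psi}(L_n)}-\sqrt{\psi^{\otimes n}(\idn-q_n)}\ \longrightarrow\ 1 .
\]
Thus $\liminf_n\frac1n\log\vphi^{\otimes n}(q_n)\ge-S(\psi,\vphi)$. Taking the
supremum over $\psi$ gives \eqref{optimal}.

\medskip
\noindent\textsl{2. The upper bound.} Write $R:=S(\Psi,\vphi)$. Put
$L_n:=2^{nR-n^{2/3}}$ if $R<\infty$, and $L_n:=2^{n^2}$ if $R=\infty$. Let $p_n$
be the projection of Lemma \ref{key} for $L=L_n$. Every $\psi\in\Psi$ has
$S(\psi,\vphi)\ge R$, so Proposition \ref{lln} and the monotonicity of
$F_{n,\psi}$ give
\[
\psi^{\otimes n}(\idn-p_n)\le F_{n,\psi}(L_n)\longrightarrow0 .
\]
This is \eqref{typical}. Furthermore,
\[
\frac1n\log\vphi^{\otimes n}(p_n)\le\frac{d\log(n+1)-\log L_n}{n}
\longrightarrow-R .
\]
Together with the lower bound, applied to $q_n=p_n$, this proves
\eqref{rate}.\hfill$\Box$

\bigskip
The same proof gives three known refinements (cf.\ \cite{ON,N,BL}). First, the
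$p_n$ depend on $\Psi$ only through the number $S(\Psi,\vphi)$. Second, the lower
bound needs only $\liminf_n\psi^{\otimes n}(q_n)>0$ for each $\psi\in\Psi$, since
the difference of the two square roots then stays bounded away from zero for
large $n$. Third, if $\vphi$ is faithful, the convergence in \eqref{typical} is
uniform on $\Psi$, because
\[
\operatorname{Var}(Z)\le2\sum_i\alpha_i(\log\alpha_i)^2+2\max_j(\log\beta_j)^2
\]
is then bounded independently of $\psi$.

\section{Two examples}

1. Let $\cA$ be the algebra of functions on a finite alphabet. States are then
probability distributions, and we write $Q$ for the reference distribution. The
operator $x_{P,s}$ is the indicator of the words $w$ of length $n$ with
$Q^n(w)=s$ and $P^n(w)>Ls$. The likelihood $P^n(w)$ is maximized by the empirical
distribution $P_w$ of the word, and $P_w^n(w)/Q^n(w)=2^{nS(P_w,Q)}$. So the
projection of Lemma \ref{key} is the indicator of
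\[
\big\{w:\ \max_PP^n(w)>L\,Q^n(w)\big\}
=\big\{w:\ S(P_w,Q)>\tfrac1n\log L\big\}.
\]
This is Hoeffding's test \cite{Ho}. Our construction is thus a non-commutative
version of the generalized likelihood ratio test, in which a sum of subspaces
replaces the union over $P$ and the selection of a basis replaces the counting
of types.

\medskip
\noindent 2. The factor $(n+1)^d$ in \eqref{direct} cannot be replaced by a
constant. Let $\cA$ be the algebra of $2\times2$ matrices, let $D_\vphi=\idn/2$,
and take $L=2^{n-1}$. The only eigenvalue $s$ is $2^{-n}$, so $Ls=1/2$ and
$F_{n,\psi}(L)=0$ for every pure state $\psi$. The range of any projection $p$
satisfying the second inequality in \eqref{direct} therefore contains
$v^{\otimes n}$ for all $v\in\mathbb{C}^2$. These vectors span the symmetric
subspace, which has dimension $n+1$, whence
\[
\vphi^{\otimes n}(p)\ge(n+1)\,2^{-n}=\frac{n+1}{2L}.
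\]

\end{document}
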